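# The price of removing bias from optimality gap estimators in convex Lipschitz stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much sampling is needed to remove the bias of optimality gap estimators. We assume a compact convex feasible set and convex costs with bounded subgradients, scaled so that the diameter and the subgradient bound are one. Neither smoothness nor a unique optimal solution is required. With i.i.d. scenarios, bias at most β and variance at most one take Θ(log(1/β)) scenarios in worst-case expectation, in every dimension; standard multilevel debiasing takes the square of this number. When the distribution is known and costs are accessed one scenario at a time, zero bias and variance at most one take $\Theta(1+\sum_{l\ge0}\tau(2^l)^2)$ scenarios in worst-case expectation. Here $\tau(n)$ is the total variation error of the best reduction to $n$ scenarios. We also obtain exactly unbiased estimators for two-stage stochastic linear programs that satisfy our assumptions and have a known distribution. With $N$ scenarios and $d_x$ first-stage variables, an expected $O(\log(2Nd_x))$ second-stage solves give zero bias and variance at most one. A similar bound holds for any known, compactly supported distribution if the costs are Lipschitz in the random vector.

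**Keywords** Stochastic programming · Unbiased estimation · Optimality gap · Multilevel Monte Carlo · Probability metrics · Proximal point method

**Mathematics Subject Classification** 90C15 · 65C05

## 1 Introduction

In this paper, we find, up to absolute constants, the worst-case sampling effort needed to remove bias from estimates of the optimality gap of a convex stochastic program with bounded subgradients. The program is

$$z^*=\min_{x\in X}F(x),\qquad F(x)=\mathbb E f(x,\tilde\xi),\tag{SP}$$

where $X\subset\mathbb R^{d_x}$ and the random vector $\tilde\xi\in\Xi\subset\mathbb R^{d_\xi}$ has distribution $P$. A candidate $\hat x\in X$ has optimality gap $\mathcal G=F(\hat x)-z^*$.

The usual estimators of $\mathcal G$ replace $P$ by an empirical measure [3,15,17]. A sample of size $n$ can leave a bias of order $n^{-1/2}$, and averaging independent replications does nothing to reduce it. Remedies include the jackknife [20], alternative sampling schemes [10] and kernel smoothing [8]. Stockbridge and Bayraksan [23] split the sample into halves that are close in the Kantorovich metric. For a newsvendor problem, they show that this asymptotically removes the bias caused by splitting. The bias of the full sample remains. Their work leads to two questions. What does it cost to remove that bias too? And is this cost governed by a probability metric?

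The closest earlier work is randomized multilevel debiasing [11,18,21]. Blanchet and Glynn [4] and Blanchet, Glynn and Pei [5] use it to estimate optimal values without bias, with finite variance and finite expected sample size. Their assumptions include a unique optimal solution and second-order smoothness, which two-stage linear programs often violate. Without these assumptions the scheme can be truncated, and bias $\beta$ at unit variance then takes order $\log^2(1/\beta)$ scenarios (Sect. 5). Asi et al. [2] obtain a similar squared logarithm for estimating the minimizer of a strongly convex function. On the negative side, Hirano and Porter [13] rule out locally asymptotically unbiased estimation of nondifferentiable functionals. Their result does not quantify the cost for a sequential estimator.

We prove three results. In each, $X$ is compact and convex with diameter at most one, and the costs are convex with subgradients of norm at most one.

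1. **Independent sampling (Theorem 2).** For $v\le1$ and small $\beta\le v$, bias $\beta$ and variance $v$ take $\Theta(v^{-1}\log(1/\beta))$ scenarios in worst-case expectation. The constants do not depend on the dimensions.

2. **Known distribution (Theorem 3).** Suppose costs are accessed one scenario at a time. Then zero bias and unit variance take $\Theta(\mathcal H(P))$ scenarios in worst-case expectation, where
$$\mathcal H(P)=1+\sum_{l\ge0}\tau(2^l)^2\tag{1}$$
and $\tau(n)$ is the probability outside the $n$ heaviest atoms of $P$. Equivalently, $\tau(n)$ is the error of optimal scenario reduction [9] in the Kantorovich metric with cost $\mathbf 1\{\xi\ne\xi'\}$.

3. **Second-stage solves (Theorem 4).** If $P$ is known and consists of $N$ atoms, zero bias and unit variance are attained with an expected $O(\log(2Nd_x))$ evaluations of $f$ and a subgradient. If $P$ is any known distribution on $[0,1]^{d_\xi}$ and $f$ is $\Lambda$-Lipschitz in $\xi$, with $\Lambda\ge1$, the bound is $O(d_\xi\log(2\Lambda d_xd_\xi))$.

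The upper bounds come from one procedure, which telescopes along a sequence of decisions. Its components are known: proximal steps [22], successively recentered regularization [1], a step-size test resembling the discrepancy principle [19], and weighted dual averaging [14,24]. Our contribution is a way of combining them under which the variances of all levels have a bounded sum, together with matching lower bounds for the first two results.

Section 2 gives the assumptions and Sect. 3 the background. Section 4 presents the procedure, and Sect. 5 illustrates it on a one-variable problem. The theorems are proved in Sect. 6 and discussed in Sect. 7. Section 8 concludes.

## 2 Framework

We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. The symbols $C$ and $c_0$ denote positive absolute constants whose values may change. We assume throughout:

(A1) $X$ is nonempty, compact and convex, with diameter at most one.

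(A2) $f(x,\cdot)$ is integrable for each $x\in X$. There is a measurable map $g$ with $|g|\le1$ and $f(u,\xi)\ge f(x,\xi)+\langle g(x,\xi),u-x\rangle$ for all $u,x\in X$ and $\xi\in\Xi$.

Thus $f(\cdot,\xi)$ and $F$ are convex and 1-Lipschitz, and $0\le\mathcal G\le1$. We fix an optimal solution $x^*$. Any known bounds on the diameter and the subgradients can be scaled to one. Bias and standard deviation are then measured in units of their product. In one part of Theorem 4 we also assume:

(A3) $\Xi\subset[0,1]^{d_\xi}$, and $|f(x,\xi)-f(x,\xi')|\le\Lambda|\xi-\xi'|_\infty$ for a known $\Lambda\ge1$.

After scaling, all three assumptions hold for the two-stage linear programs of [23]. These have compact $X$ and $\Xi$, fixed and relatively complete recourse, a feasible second-stage dual, and a right-hand side and technology matrix affine in $\xi$. Their cost is the maximum of finitely many functions, one per basic dual solution, each affine in $x$ and in $\xi$ separately.

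An *estimator* is a randomized sequential algorithm that knows $X$ and $\hat x$, stops almost surely, and returns a number $Z$. In the *sampling model*, it does not know $P$ and draws i.i.d. scenarios. In the *known-distribution model*, it knows $P$ and may choose scenarios in any way, but it learns about $f$ only at the scenarios it chooses.

We measure effort in two ways.

- An *evaluation* returns $f(x,\xi)$ and $g(x,\xi)$ at one pair $(x,\xi)$. For a two-stage program, this is one second-stage solve.
- An *inspection* of a scenario $\xi$ reveals the entire function $f(\cdot,\xi)$. In the sampling model, every draw counts as an inspection.

Other computation is not counted. Our lower bounds count inspections, and so they also apply to methods that solve sampled problems exactly.

## 3 Background

### 3.1 Splitting and randomized debiasing

Let $G_n$ be the gap of $\hat x$ in a sampled problem with $n$ i.i.d. scenarios. Let $G'$ and $G''$ be the gaps for two halves of that sample. The difference

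$$\tfrac12(G'+G'')-G_n\tag{2}$$

is nonnegative for every partition, and it is the quantity that [23] seeks to make small. For a random partition, its expectation is $\mathbb EG_{n/2}-\mathbb EG_n$. These expectations telescope over $n=2,4,8,\dots$, which is the basis of [4,5].

In general, let $\Delta_1,\Delta_2,\dots$ be random variables, and let $K$ be independent of them with $\mathbb P(K=l)=p_l>0$. Put $Z=\Delta_K/p_K$, with $Z=0$ on any remaining probability. Then

$$\mathbb EZ^2=\sum_l\frac{\mathbb E\Delta_l^2}{p_l},\qquad \mathbb EZ=\sum_l\mathbb E\Delta_l,\tag{3}$$

where the second identity holds whenever the first sum is finite [21].

### 3.2 Proximal points

For $c\in X$ and $\eta>0$, let $\Phi(u)=F(u)+|u-c|^2/(2\eta)$. Let $\bar x$ minimize $\Phi$ on $X$, and put

$$D=|\bar x-c|,\qquad e(y)=\Phi(y)-\Phi(\bar x).$$

The optimality condition is

$$F(\bar x)-F(u)\le\langle c-\bar x,\bar x-u\rangle/\eta\qquad(u\in X).\tag{4}$$

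Expanding the squares gives $F(y)-F(\bar x)=e(y)+\langle c-\bar x,y-\bar x\rangle/\eta-|y-\bar x|^2/(2\eta)$. Adding (4), we obtain, for all $y,u\in X$,

$$F(y)-F(u)\le\frac D\eta|y-u|+e(y),\qquad |y-\bar x|^2\le2\eta\,e(y).\tag{5}$$

We also need that *$D$ is nondecreasing and $D/\eta$ is nonincreasing in $\eta$*. To see this, write (4) for two parameters $\eta<\eta'$, each with $u$ equal to the other proximal point. Adding the two and using the Cauchy–Schwarz inequality gives $(D/\eta-D'/\eta')(D-D')\le0$, which implies both claims.

### 3.3 Two classical results

Let $S_t$ be a simple symmetric random walk and $\nu$ a bounded, possibly randomized, stopping time. Burkholder's inequality [7] gives

$$\mathbb E\max_{t\le\nu}S_t^4\le C\,\mathbb E\nu^2.\tag{6}$$

For $l\ge1$, the center-of-gravity method finds the minimum of a convex 1-Lipschitz function on $X$ to within $2^{-l}$. It uses at most $Cd_xl$ values and subgradients [6, Theorem 2.1].

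## 4 Bias removal via adaptive proximal steps

### 4.1 Motivation for the technique

Accuracy $2^{-l}$ takes about $4^l$ samples. If level $l$ is used with probability about $4^{-l}$, each level adds a constant to the expected cost. With the differences (2), each level can also add a constant to the variance. For $L$ levels, the product of cost and variance is then of order $L^2$.

We construct decisions $y_0=\hat x,y_1,y_2,\dots$ and use the identity $\mathcal G=\sum_l\mathbb E[F(y_{l-1})-F(y_l)]$. The sampling variance of the $l$th term is proportional to at most $|y_l-y_{l-1}|^2$. Exact proximal steps have a bounded sum of squared lengths, so this part of the variance need not grow with $L$.

The difficulty is that noise also moves the iterates. We can afford a random displacement of only about $L^{-1/2}$ per level, and steps that short make too little progress. We therefore lengthen a step only when a test detects a slope, and we enlarge the sample so that the random displacement stays fixed. The extra cost is proportional to the squared length of the step. One bound on the squared lengths then controls both variance and cost.

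### 4.2 The Adaptive Proximal Debiasing Procedure

The following subroutine approximates a proximal point. It treats a finite set $S$ of scenarios exactly and samples the others. Write $\tau_S=1-P(S)$ and $W_t=t(t+1)/2$. If $\tau_S=0$, all terms multiplied by $\tau_S$ are zero and no draws are made.

**STEP**$(c,\eta,S,n)$

1. Put $\psi(u)=\sum_{\xi\in S}P(\{\xi\})f(u,\xi)+|u-c|^2/(2\eta)$ and $u_0=\arg\min_X\psi$.
2. For $t=1,\dots,n$, draw $\xi_t$ from $P(\cdot\mid S^c)$ and set
$$g_t=\tau_S\,g(u_{t-1},\xi_t),\qquad \bar g_t=\frac1{W_t}\sum_{s\le t}sg_s,\qquad u_t=\arg\min_{u\in X}\{\psi(u)+\langle\bar g_t,u\rangle\}.$$
3. Return $W_n^{-1}\sum_{t=1}^n tu_t$.

When $S=\emptyset$, the point $u_t$ is the projection of $c-\eta\bar g_t$ onto $X$, and STEP uses $n$ evaluations.

A *plan* with $L\le\infty$ levels is a sequence of finite sets $S_l$ and positive integers $n_l$ such that

$$\frac{8\tau_{S_l}}{\sqrt{n_l}}\le\varepsilon_l:=2^{-l},\qquad H:=\sum_{l=1}^L4^{-l}m_l<\infty,\quad\text{where } m_l=|S_l|+n_l.$$

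Put $r_l^2=4^{-l}m_l/H$, so that $\sum_l r_l^2=1$. All draws below are fresh.

**APDP**

*Input:* A plan and a candidate solution $\hat x\in X$.

*Output:* An estimate $Z$ of $\mathcal G$.

1. Choose $K=l$ with probability $p_l=3\cdot4^{-l}$, for $1\le l\le L$. With the remaining probability $4^{-L}$, return $Z=0$.
2. Set $y_0=\hat x$. For $l=1,\dots,K$:

   2.1. For $j=0,1,\dots$, compute $\hat y_j=\mathrm{STEP}(y_{l-1},2^jr_l/\varepsilon_l,S_l,4^jn_l)$. Stop at the first index $j=J_l$ with $|\hat y_j-y_{l-1}|\le4\cdot2^jr_l$.

   2.2. Run STEP once more with the parameters of index $J_l$, and call the result $y_l$.

3. With $l=K$ and $h(\xi)=f(y_{l-1},\xi)-f(y_l,\xi)$, draw $\xi_1,\dots,\xi_{n_l}$ from $P(\cdot\mid S_l^c)$ and set
$$\Delta_l=\sum_{\xi\in S_l}P(\{\xi\})h(\xi)+\frac{\tau_{S_l}}{n_l}\sum_{i=1}^{n_l}h(\xi_i).$$
4. Return $Z=\Delta_K/p_K$.

Step 2.1 terminates because $X$ is bounded. In the analysis, we regard all $y_l$ and $\Delta_l$ as defined, independently of $K$.

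## 5 Illustration: a linear problem with a tie

Consider a bounded version of Example 1 in [23]:

$$X=[0,1],\quad \hat x=0,\quad f(x,\xi)=-x\xi,\quad \tilde\xi\in\{-1,1\},\quad \mathbb E\tilde\xi=\theta.\tag{7}$$

Here $\mathcal G=\max\{\theta,0\}$, and $G_n$ is the positive part of the sample mean.

At $\theta=0$, the bias of $G_n$ is asymptotic to $(2\pi n)^{-1/2}$. Since (2) is nonnegative, no partition improves on it. A multilevel scheme based on (2) needs $L\ge c_0\log(1/\beta)$ levels to reach a small bias $\beta$. By the central limit theorem, $\sqrt n$ times (2) has a nonzero limit in distribution under random partitioning. Hence $\mathbb E\Delta_l^2\ge c_02^{-l}$ at sample size $2^l$. For any choice of the $p_l$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{l\le L}\frac{\mathbb E\Delta_l^2}{p_l}\Big)\Big(\sum_{l\le L}p_l2^l\Big)\ge c_0L^2.$$

For APDP, take $S_l=\emptyset$ and $n_l=64\cdot4^l$, so that $r_l^2=1/L$. At $\theta=0$, exact proximal steps do not move. Lemma 2 below gives $\mathbb E4^{J_l}\le2$ and $\mathbb E|y_l-y_{l-1}|^2\le1/L$. Each level therefore adds $O(1)$ to the expected cost and only $O(1/L)$ to the variance. We next show that the same totals hold for every problem satisfying (A1) and (A2).

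## 6 Theoretical properties

### 6.1 Analysis of one level

The first lemma adapts standard arguments for weighted stochastic subgradient methods [14,24]. Inequalities of the same type are used in gradient sliding [16].

**Lemma 1** *Let $y=\mathrm{STEP}(c,\eta,S,n)$ and $\varepsilon\ge8\tau_S/\sqrt n$. In the notation of Sect. 3.2,*

$$\|e(y)\|\le\tfrac12\eta\varepsilon^2,\qquad \|y-\bar x\|\le\eta\varepsilon,\qquad D^2+\mathbb E|y-x^*|^2\le|c-x^*|^2+\eta^2\varepsilon^2.$$

*Proof* Write $\tau=\tau_S$ and $\Phi=\psi+F_1$, where $F_1=\int_{S^c}f(\cdot,\xi)P(d\xi)$ is convex and $\tau$-Lipschitz. If two $(1/\eta)$-strongly convex functions differ by an $a$-Lipschitz function, their minimizers are within distance $\eta a$. With $\bar g_0=0$, we have $|\bar g_s-\bar g_{s-1}|\le4\tau/(s+1)$. Therefore

$$|u_0-\bar x|\le\eta\tau,\qquad |u_s-u_{s-1}|\le4\eta\tau/(s+1).$$

Let $\phi_s(u)=\psi(u)+\langle g_s,u\rangle$. Since $u_t$ minimizes $\sum_{s\le t}s\phi_s$, induction on $t$ and strong convexity give, for $u\in X$,

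$$\sum_{s\le t}s\phi_s(u_s)\le\sum_{s\le t}s\phi_s(u_t)\le\sum_{s\le t}s\phi_s(u)-\frac{W_t}{2\eta}|u-u_t|^2.$$

The conditional mean of $g_s$ given the past is a subgradient of $F_1$ at $u_{s-1}$. Let $\zeta_s$ be $g_s$ minus this mean. Its conditional second moment is at most $\tau^2$, and

$$\Phi(u_s)-\Phi(u)\le\phi_s(u_s)-\phi_s(u)+2\tau|u_s-u_{s-1}|+\langle\zeta_s,u-u_{s-1}\rangle.$$

Combining the last three displays yields

$$\sum_{s\le t}\frac s{W_t}\Phi(u_s)-\Phi(u)+\frac{|u-u_t|^2}{2\eta}\le\frac{16\eta\tau^2}{t+1}+M_t(u),\tag{8}$$

where $M_t(u)=W_t^{-1}\sum_{s\le t}s\langle\zeta_s,u-u_{s-1}\rangle$ has mean zero for fixed $u$.

Take $u=\bar x$. We obtain $\mathbb E|u_t-\bar x|^2\le32\eta^2\tau^2/(t+1)$, which also holds for $t=0$. By orthogonality of martingale differences,

$$\mathbb EM_n(\bar x)^2\le\frac{\tau^2}{W_n^2}\sum_{s\le n}s^2\,\frac{32\eta^2\tau^2}{s}\le\frac{64\eta^2\tau^4}{n^2}.$$

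Convexity of $\Phi$ and (8) now give $\|e(y)\|\le24\eta\tau^2/n\le\eta\varepsilon^2/2$. The second claim follows from (5).

Finally, take $u=x^*$ in (8) and use $\Phi(u_s)\ge\Phi(\bar x)\ge z^*+D^2/(2\eta)$. For $t\ge1$, this gives

$$D^2+\mathbb E|u_t-x^*|^2\le|c-x^*|^2+32\eta^2\tau^2/(t+1).$$

Average with weights $t/W_n$. The last term averages to at most $64\eta^2\tau^2/n$, and Jensen's inequality proves the third claim. □

For the next lemma, fix a level, drop its subscript, and condition on its starting point $c=y_{l-1}$. Let $\bar x_j$ be the exact proximal point of $c$ for $\eta_j=2^jr/\varepsilon$. Put $D_j=|\bar x_j-c|$ and $\delta=\|D_J\|$. Let $y$ be the result of Step 2.2.

**Lemma 2** *The following statements hold.*

(i) $\delta^2+\mathbb E|y-x^*|^2\le|c-x^*|^2+r^2$, *and* $\|y-c\|\le\delta+r$.

(ii) $\mathbb E4^J\le2+\delta^2/r^2$.

(iii) *There is a random variable $\Psi\ge0$ with $\|\Psi\|\le10(\delta+r)$ such that, simultaneously for all $u\in X$,*
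$$F(y)-F(u)\le\varepsilon\,(8|y-u|+\Psi).$$

*Proof* At index $j$, Lemma 1 applies with $2^{-j}\varepsilon$ in place of $\varepsilon$, and $\eta_j2^{-j}\varepsilon=r$. Step 2.2 uses fresh draws, so the lemma also applies to $y$ conditionally on $J$. This proves (i). It also gives $\|e(y)\|\le r\varepsilon/2$, where $e$ is taken at $\eta_J$.

Put $\sigma_j=D_j/(2^jr)=D_j/(\eta_j\varepsilon)$ and $\hat\sigma_j=|\hat y_j-c|/(2^jr)$. By Sect. 3.2, $D_j$ is nondecreasing and $\sigma_j$ is nonincreasing. Also $\sigma_j\to0$. The $\hat\sigma_j$ are independent, $J$ is the first index with $\hat\sigma_j\le4$, and

$$\mathbb E(\hat\sigma_j-\sigma_j)^2\le4^{-j}.\tag{9}$$

(ii) Let $j_0$ be the first index with $\sigma_{j_0}\le2$. If $j<\min\{J,j_0\}$, then $4^j\le D_J^2/(4r^2)$. The sum of $4^j$ over these indices is thus at most $D_J^2/(3r^2)$.

For $j\ge j_0$, (9) gives $\mathbb P(\hat\sigma_j>4)\le4^{-j-1}$. By independence, $4^j\,\mathbb P(J>j)\le4^{-(j-j_0+1)}$, and these bounds sum to $1/3$. The claim follows from $4^J=1+3\sum_{j<J}4^j$.

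(iii) Let $k$ be the first index with $\sigma_k\le8$. For $j<k$, (9) gives

$$\mathbb P(J=j)\le\frac{4^{-j}}{(\sigma_j-4)^2}\le\frac{4^{1-j}}{\sigma_j^2}.$$

Hence $\mathbb E[\sigma_J^2\mathbf 1\{J<k\}]\le16/3$ and $\mathbb P(J<k)\le1/12$. Since $D_J\ge D_k$ on $\{J\ge k\}$, it follows that $D_k^2\le12\delta^2/11$. Define

$$\Psi=e(y)/\varepsilon+2\sigma_J\,|y-\bar x_k|\,\mathbf 1\{J<k\}.$$

On $\{J\ge k\}$, the required inequality follows from (5). On $\{J<k\}$, (5) and (4) give

$$F(y)-F(\bar x_k)\le\varepsilon\sigma_J|y-\bar x_k|+e(y),$$
$$F(\bar x_k)-F(u)\le8\varepsilon\,(|y-\bar x_k|+|y-u|).$$

Adding these and using $\sigma_J>8$ proves it there too.

Finally, $|y-\bar x_k|\le|y-\bar x_J|+2D_k$ on $\{J<k\}$. Conditioning on $J$, we obtain

$$\|\Psi\|\le r/2+2\sqrt{16/3}\,(r+2D_k)\le10(\delta+r).\qquad\square$$

### 6.2 Bias, variance and cost of the procedure

**Theorem 1** *Assume (A1) and (A2). For any plan, APDP satisfies*

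$$0\le\mathcal G-\mathbb EZ\le33\cdot2^{-L},\qquad\mathbb EZ^2\le C.$$

*In particular, it is unbiased when $L=\infty$. It makes at most $80H$ inspections in expectation. If every $S_l$ is empty, the same bound holds for evaluations.*

*Proof* Let $\delta_l^2$ be the unconditional expectation of $D_J^2$ at level $l$, and put $w_l=\delta_l+r_l$. Summing Lemma 2(i) over the levels gives

$$\sum_l\delta_l^2\le2,\qquad\sum_lw_l^2\le6,\qquad\|y_l-y_{l-1}\|\le w_l.\tag{10}$$

Let $A_l=F(y_l)-z^*\ge0$ and $b_l=2^l\|A_l\|$, so that $b_0\le1$. Apply Lemma 2(iii), first with $u=x^*$ and then with $u=y_{l+1}$. For $l\ge1$, this yields

$$b_l\le8+10w_l\le33,\qquad b_l\le\tfrac12b_{l+1}+8w_{l+1}+10w_l\quad(l<L).\tag{11}$$

Put $q_l=8w_{l+1}+10w_l$ for $l<L$. If $L$ is finite, put $q_L=33$ and $q_l=0$ for $l>L$. Because $(b_l)$ is bounded, iterating (11) gives $b_l\le\sum_{i\ge0}2^{-i}q_{l+i}$. By Minkowski's inequality and (10),

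$$\sum_lb_l^2\le C.\tag{12}$$

Given the iterates, $\Delta_l$ has mean $A_{l-1}-A_l$ and variance at most $\varepsilon_l^2|y_l-y_{l-1}|^2$. Consequently,

$$4^l\,\mathbb E\Delta_l^2\le w_l^2+4b_{l-1}^2+b_l^2.$$

Equations (3), (10) and (12) give $\mathbb EZ^2\le C$. The means telescope to $\mathcal G-\mathbb EA_L$ if $L$ is finite, and to $\mathcal G$ otherwise. The bias bound follows from (11).

Level $l$ is run with probability at most $4^{1-l}$. Including a possible Step 3, it uses at most $5m_l4^{J_l}$ inspections, or that many evaluations if $S_l=\emptyset$. By Lemma 2(ii), the expected total is at most

$$\sum_l20\cdot4^{-l}m_l\Big(2+\frac{\delta_l^2}{r_l^2}\Big)=40H+20H\sum_l\delta_l^2\le80H.\qquad\square$$

### 6.3 A lower bound for sequential estimators

The gap in (7) has a kink at $\theta=0$. The next lemma shows that reproducing a kink at different scales takes separate shares of the expected sample size.

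**Lemma 3** *Consider an algorithm with output $Z$ and cost $T$, a law $\mathbb P_0$, and a finite set $I\subset\{2,3,\dots\}$. Suppose that for each $i\in I$, with $\theta=2^{-i}$, there are laws $\mathbb P_+$ and $\mathbb P_-$ with the following properties.*

(a) *The algorithm can be represented as reading signs $s_1,s_2,\dots$ in order and stopping after $T'\le T$ of them. Its other input is independent of the signs and has the same distribution under all three laws.*

(b) *Each pattern of $t\le\theta^{-2}$ initial signs has probability, under $\mathbb P_0$ and $\mathbb P_\pm$, within a factor $\exp(2\theta^2)$ of its probability for i.i.d. signs with mean $0$ and $\pm\theta$, respectively.*

(c) *$\mathbb EZ^2\le V$ under all three laws, and $|\mathbb E_+Z+\mathbb E_-Z-2\mathbb E_0Z|\ge a_i\theta$, where $a_i\ge0$.*

*Then $\sum_{i\in I}a_i^2\le CV(1+\mathbb E_0T)$.*

*Proof* Fix $i$. Put $m=\theta^{-2}$, $S_t=s_1+\dots+s_t$ and $\nu=\min\{T',m\}$. Let

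$$w=\mathbb E_0\big[\min\{1,\theta^2T\}^2\big].$$

By (b), inequality (6) holds under $\mathbb P_0$ with a larger constant. Thus

$$\theta^4\,\mathbb E_0\nu^2\le w,\qquad\theta^4\,\mathbb E_0\max_{t\le\nu}S_t^4\le Cw.\tag{13}$$

Let $\rho$ be the first time at which $|S_t|=1/\theta$ or $t=m$. For i.i.d. signs, the likelihood ratios at time $t$ are $(1-\theta^2)^{t/2}\exp(\pm S_t\operatorname{artanh}\theta)$. By (b), the actual ratios $R_t^\pm$ of $\mathbb P_\pm$ to $\mathbb P_0$ therefore satisfy, for $t\le\rho$,

$$R_t^\pm\le C,\qquad|R_t^++R_t^--2|\le C\theta^2(1+t+S_t^2).$$

The contribution of $\{T'\le\rho\}$ to the second difference in (c) is

$$\mathbb E_0\big[Z\,(R_{T'}^++R_{T'}^--2)\,\mathbf 1\{T'\le\rho\}\big].$$

By the Cauchy–Schwarz inequality and (13), its absolute value is at most $C\sqrt V(\theta^2+\sqrt w)$.

On $\{T'>\rho\}$, either $T>m$ or $\max_{t\le\nu}|S_t|\ge1/\theta$. This event has $\mathbb P_0$-probability at most $Cw$. It is determined at time $\rho$, so its $\mathbb P_\pm$-probabilities are also at most $Cw$. It thus contributes at most $C\sqrt{Vw}$ to each of the three expectations.

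We conclude that $a_i^2\le CV(\theta^2+w/\theta^2)$. Now sum over $i$, using

$$\sum_{i}4^i\min\{1,4^{-i}T\}^2\le3T.\qquad\square$$

For a known distribution, we hide the signs in the cost function. A *block of size $M$ and weight $a$* is a family of $M$ measurable functions $\varphi:\Xi\to[0,1]$, each with $P$-integral $a/M$. We require $M$ to be a power of two.

**Lemma 4** *Take finitely many blocks, of sizes $M_k$ and weights $a_k$, such that at each scenario at most one of all their functions is nonzero. Let the $I_k\subset\{i\ge2:2^{6i}\le M_k\}$ be disjoint. Consider the instances with $X=[0,1]$, $\hat x=0$ and*

$$f(x,\xi)=-x\sum_\varphi s_\varphi\varphi(\xi),\qquad s_\varphi\in\{-1,1\},$$

*together with $f=x$ and $f=-x$. Suppose an estimator is unbiased, has variance at most one, and makes at most $W$ inspections in expectation on each of them. Then*

$$W\ge c_0\Big(1+\sum_k|I_k|\,a_k^2\Big).$$

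*Proof* Every instance has $\mathbb EZ^2\le2$. The instances $f=\pm x$ have gaps $0$ and $1$, and they cannot be told apart without an inspection. Hence $1\le2\sqrt{2\,\mathbb P(T\ge1)}$, and $W\ge1/8$.

Now let $\mathbb P_0$ assign signs independently across blocks, uniformly subject to a zero sum within each block. (In our applications every block has $M_k\ge2$. A block of size one is to be omitted from the construction.) For $i\in I_k$ and $\theta=2^{-i}$, let $\mathbb P_\pm$ change the prescribed sum in block $k$ to $\pm\theta M_k$. The gap is $a_k\theta$ under $\mathbb P_+$ and zero under $\mathbb P_0$ and $\mathbb P_-$. This gives condition (c) of Lemma 3, with $V=2$ and coefficient $a_k$.

An inspection reveals at most one sign. By exchangeability, the successive new signs from block $k$ are draws without replacement, however the scenarios are chosen. Treating the other blocks as additional input gives (a).

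After $t<m=\theta^{-2}$ such draws, the conditional probability of either sign is between $1-3t/M_k$ and $1+2t/M_k$ times its value with replacement. The product of these factors lies between $\exp(-2m^2/M_k)$ and $\exp(2m^2/M_k)$. Since $M_k\ge\theta^{-6}$, condition (b) holds.

Lemma 3 gives $\sum_k|I_k|a_k^2\le C(1+W)$. Together with $W\ge1/8$, this proves the claim. □

### 6.4 The price of removing bias

We begin with the sampling model.

**Theorem 2** *There is an absolute constant $\beta_0>0$ such that the following holds for $0<v\le1$ and $0<\beta\le\min\{v,\beta_0\}$.*

(i) *One estimator in the sampling model has $|\mathbb EZ-\mathcal G|\le\beta$ and $\operatorname{var}Z\le v$ on every instance satisfying (A1) and (A2). It uses at most $Cv^{-1}\log(1/\beta)$ evaluations in expectation.*

(ii) *Any estimator in the sampling model that meets these bias and variance bounds on (7), for all $\theta$, draws at least $c_0v^{-1}\log(1/\beta)$ scenarios in expectation at $\theta=0$.*

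*In particular, an estimator that is unbiased with bounded variance on (7) has infinite expected sample size at $\theta=0$.*

*Proof* (i) Take $S_l=\emptyset$, $n_l=64\cdot4^l$ and $L=\lceil\log_2(33/\beta)\rceil$. Then $H=64L$. Apply Theorem 1 and average $\lceil C/v\rceil$ independent runs.

(ii) Apply Lemma 3 to the scenarios themselves, with $I=\{i\ge2:8\beta\le2^{-i}\le\sqrt v\}$. For these scales, $\mathbb EZ^2\le v+(\theta+\beta)^2\le3v$. The second difference is at least $\theta-4\beta\ge\theta/2$. Hence $|I|\le Cv(1+\mathbb E_0T)$. Since $v\ge\beta$, we have $|I|\ge\frac12\log_2(1/\beta)-C$, which proves (ii) for small enough $\beta_0$.

For the last statement, average finitely many runs to make the variance at most one, and let $\beta\downarrow0$. □

For a known distribution $P$, consider the estimators that are unbiased with variance at most one on all instances with distribution $P$ satisfying (A1) and (A2). Let $W(P)$ be the infimum of their worst-case expected numbers of inspections, with $\inf\emptyset=\infty$.

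**Theorem 3** *For every distribution $P$ on $\mathbb R^{d_\xi}$,*

$$c_0\,\mathcal H(P)\le W(P)\le C\,\mathcal H(P).$$

*Thus an unbiased estimator whose variance and expected number of inspections are bounded over this class exists if and only if $\sum_l\tau(2^l)^2<\infty$.*

*Proof* For the upper bound, let $k_l$ be the least $k\ge0$ with $64\,\tau(2^k)^22^{-k}\le4^{-l}$. Put $n_l=2^{k_l}$. Let $S_l$ consist of the $2^{k_l}$ heaviest atoms, or all atoms if there are fewer.

The levels with $k_l=0$ contribute at most $2/3$ to $H$. If $k_l=k\ge1$, minimality gives $4^{-l}2^{k+1}<256\,\tau(2^{k-1})^2$. Summing a geometric series, all such levels together contribute at most $C\tau(2^{k-1})^2$. Hence $H\le C\mathcal H(P)$. If this is finite, apply Theorem 1 with $L=\infty$ and average a constant number of runs.

For the lower bound, suppose first that $P$ has a nonatomic part of mass $a>0$. Divide it into $M$ sets of equal mass. Their indicators form a block of weight $a$. Letting $M\to\infty$ in Lemma 4 gives $W(P)=\infty$.

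Now let $P$ be purely atomic, and rank its atoms by decreasing mass. Put $N_k=2^{2^k}$, and let $\mu_k$ be the total mass of the atoms with ranks in $(N_k,N_{k+1}]$. Since

$$2^{k/2}\tau(N_k)=\sum_{j\ge k}2^{-(j-k)/2}\,2^{j/2}\mu_j,$$

Minkowski's inequality gives

$$\mathcal H(P)\le2+\sum_{k\ge0}2^k\tau(N_k)^2\le2+C\sum_{k\ge0}2^k\mu_k^2.\tag{14}$$

Call $k$ *good* if $k\ge5$ and $\mu_k\ge N_k^{-1/2}$. The other indices contribute at most $C$ to the last sum.

For good $k$, put $M_k=\sqrt{N_k}/4$. Each atom in the $k$th range has mass at most $1/N_k\le\mu_k/(4M_k)$. We can therefore form $M_k$ disjoint groups of these atoms, each with mass between $\mu_k/(2M_k)$ and $3\mu_k/(4M_k)$. Scaling down their indicators produces a block of size $M_k$ and weight $\mu_k/2$.

The sets $I_k=\{i:2^{k-5}<i\le2^{k-4}\}$ are disjoint, and $2^{6i}\le M_k$ for $i\in I_k$. Apply Lemma 4 to each finite collection of good indices. This gives

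$$W(P)\ge c_0\Big(1+\sum_{k\text{ good}}2^k\mu_k^2\Big),$$

and (14) completes the lower bound. The last assertion follows by averaging runs. □

An atom of rank greater than $2^l$ has mass less than $2^{-l}$. For a discrete distribution with Shannon entropy $\mathrm{Ent}(P)$ in bits, it follows that

$$\mathcal H(P)\le2+\mathrm{Ent}(P).$$

For the uniform distribution on $N$ points, $\mathcal H(P)$ is of order $\log(2N)$.

Theorem 3 counts inspections. Our last result counts every evaluation, and it covers continuous distributions under (A3). At the highest levels it uses grid stratification [12]. Improved sampling within the levels of a multilevel estimator has been used before, for example in [25].

**Theorem 4** *Assume (A1) and (A2), and let $P$ be known. There is an exactly unbiased estimator of $\mathcal G$ with variance at most one whose expected number of evaluations is at most*

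(i) *$C\log(2Nd_x)$, if $P$ is supported on $N$ scenarios;*

(ii) *$Cd_\xi\log(2\Lambda d_xd_\xi)$, if (A3) holds.*

*Conversely, let $P$ be uniform on $[0,1]^{d_\xi}$ and $\Lambda\ge16d_\xi$. An estimator that is unbiased with variance at most one on all instances satisfying (A1)–(A3) needs at least $c_0d_\xi\log(\Lambda/d_\xi)$ expected inspections on some instance with $d_x=1$.*

*Proof* Write $d=d_\xi$. For each $l\ge1$, we first construct a convex combination $\hat F_l$ of $\nu_l$ scenario costs with

$$\mathbb E\hat F_l(u)=F(u)\quad(u\in X),\qquad\Big\|\sup_X|\hat F_l-F|\Big\|\le C2^{-l}.\tag{15}$$

In case (i), take $\hat F_l=F$ and $\nu_l=N$.

In case (ii), divide the cube into $q^d$ equal cells, where $q=\lfloor2^{l/d}\rfloor$. Put $n=\lceil4^l\Lambda^2d_xl/q^2\rceil$. From each cell $Q$ of positive mass, draw $\lceil nP(Q)\rceil$ independent points from $P(\cdot\mid Q)$, and share the weight $P(Q)$ equally among them. The squared weights sum to at most $1/n$. By Hoeffding's inequality, $\hat F_l(u)-F(u)$ is sub-Gaussian with variance parameter at most $\Lambda^2/(q^2n)\le4^{-l}/(d_xl)$.

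The set $X$ has a $2^{-l}$-net of at most $(3\cdot2^l)^{d_x}$ points, and $\hat F_l-F$ is 2-Lipschitz. A union bound over the net proves (15), with

$$\nu_l\le2^l+1+4\Lambda^2d_x\,l\,4^{\,l-l/d}.$$

Now take the plan $S_l=\emptyset$, $n_l=64\cdot4^l$, with a finite $L$ chosen below. Put $Y_L=\hat F_L(y_L)$, using fresh draws. For $l>L$, let $Y_l$ approximate $\min_X\hat F_l$ to within $2^{-l}$. By Sect. 3.3, this takes at most $Cd_xl\nu_l$ evaluations. By (11) and (15), $\|Y_l-z^*\|\le C2^{-l}$ for all $l\ge L$.

Extend APDP by setting

$$\Delta_l=Y_{l-1}-Y_l,\qquad p_l=(l-L)^24^{-l}\qquad(l>L).$$

These probabilities sum to less than the unused mass $4^{-L}$. In (3), the new terms add at most $C\sum_{i\ge1}i^{-2}$ to $\mathbb EZ^2$. They add exactly $\mathbb EF(y_L)-z^*$ to $\mathbb EZ$, so the extended estimator is unbiased.

Each level $l\le L$ is still run with probability at most $4^{1-l}$. The expected number of evaluations is therefore at most

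$$CL+Cd_x\sum_{l\ge L}l^34^{-l}\nu_l.$$

In case (i), the second term is at most $Cd_xN2^{-L}$, and we take $L=\lceil\log_2(2Nd_x)\rceil$. In case (ii), it is at most

$$Cd_x2^{-L/2}+C\Lambda^2d_x^2d^52^{-L/d},$$

and we take $L=\lceil5d\log_2(2\Lambda d_xd)\rceil$. In both cases the second term is then at most $C$. Averaging a constant number of runs proves the upper bounds.

For the converse, let $q$ be the largest power of two not exceeding $\Lambda/(4d)$, so that $q\ge4$. For each of the $q^d$ grid cells $Q$, let

$$\varphi_Q(\xi)=\min\{1,\;4dq\operatorname{dist}_\infty(\xi,\mathbb R^d\setminus Q)\}.$$

Every signed sum of these functions is $\Lambda$-Lipschitz. They form a block of weight at least $(1-1/(2d))^d\ge1/2$. Lemma 4, with $I=\{i:2\le i\le(d\log_2q)/6\}$, gives the claim. □

## 7 Discussion

- **Replication.** Averaging $k$ independent runs of an estimator from Theorem 3 or 4 gives mean-squared error at most $1/k$. If the variance is positive, the ordinary two-sided normal interval for $\mathcal G$ is asymptotically exact on each fixed instance, even with multiple optimal solutions. Subtracting $Z$ from an independent observation of $f(\hat x,\tilde\xi)$ gives an unbiased estimator of $z^*$.

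- **Size of the problem.** Suppose $\tilde\xi$ has $d_\xi$ independent components, each with a bounded number of values. The number of scenarios can be exponential in $d_\xi$, but Theorem 4(i) needs only $O(d_\xi+\log d_x)$ second-stage solves in expectation.

- **Practical limitations.** The guarantees concern expected effort, and a rare run is very long. The estimate can be negative. The constants are large, and we report no computational experiments. When one large sampled problem can be solved, its mean-squared error may be smaller at equal total sample size.

- **Scope of the lower bounds.** Theorem 2(ii) concerns one explicit linear model with an unknown distribution. The lower bounds in Theorems 3 and 4 concern costs learned one scenario at a time. They do not restrict methods that integrate an explicit formula for $f$.

## 8 Summary and future work

For convex stochastic programs with a compact feasible set and bounded subgradients, we have determined the worst-case sampling cost of removing bias, up to absolute constants. At unit variance, it is $\log(1/\beta)$ for bias $\beta$ under i.i.d. sampling. For zero bias under a known distribution, it is the sum of squared scenario reduction errors in (1). Every two-stage linear program in the class of [23] with a known distribution has an exactly unbiased gap estimator with finite variance and a finite expected number of second-stage solves.

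Three questions remain open. The first is the exact price for each individual distribution under (A3). The second is whether the term $\log d_x$ in Theorem 4(i) is necessary. The third is whether similar results hold for integer programs, where the bound on squared step lengths used here is unavailable.
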